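# Cyclic hypomonotonicity, cyclic submonotonicity and Riemann sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an operator with nonempty values on an open connected subset of a Banach space. Daniilidis and Georgiev, building on their work with Penot, proved that it is maximal cyclically hypomonotone (respectively, submonotone) on that set exactly when it is the Clarke subdifferential of a locally Lipschitz d-weakly convex (respectively, d-approximately convex) function, and that this function is determined up to a constant. We give one short, self-contained proof of both statements. The function is an upper limit of Riemann sums of an arbitrary selection of the operator, and all the conclusions are read off from a single subgradient inequality. The only non-elementary tools are the uniform boundedness principle and the fundamental theorem of calculus for Lipschitz functions of one variable.

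**Key words** Cyclic submonotonicity, cyclic hypomonotonicity, Clarke subdifferential, Riemann sum.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 47H05.

## 1 Introduction

Among the locally Lipschitz functions on $\mathbb R^n$, the lower-$C^1$ and lower-$C^2$ functions can be recognized by a weakened monotonicity of their subdifferentials, as shown by Spingarn [14] and Rockafellar [12] respectively. The Banach space versions of these notions, developed in [4, 5, 6, 8], treat one direction at a time.

Throughout, $X\neq\{0\}$ is a real Banach space with unit sphere $S_X$, and $U\subset X$ is nonempty and open. For $e\in S_X$ and an open ball $B(x_0,\delta)\subset U$, put

$$V(x_0,e,\delta):=\Big\{(x,y):\ x,y\in B(x_0,\delta),\ x\neq y,\ \Big\|\frac{y-x}{\|y-x\|}-e\Big\|<\delta\Big\}. \tag{1}$$

Whenever this notation is used, $\delta$ is understood to be so small that the ball lies in $U$. For $f:U\to\mathbb R$, consider the inequality

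$$f(x+t(y-x))\le (1-t)f(x)+tf(y)+c\,t(1-t)\|y-x\|^p\qquad(0<t<1). \tag{2}$$

The function $f$ is *d-approximately convex* if, given $x_0\in U$, $e\in S_X$ and $c>0$, inequality (2) holds with $p=1$ on some set $V(x_0,e,\delta)$. It is *d-weakly convex* if, given $x_0\in U$ and $e\in S_X$, inequality (2) holds with $p=2$ and some $c>0$ on some set $V(x_0,e,\delta)$. When $f$ is locally Lipschitz, its Clarke subdifferential $\partial f(x)$ is the set of all $x^*\in X^*$ such that

$$\langle x^*,v\rangle\le f^\circ(x;v):=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+tv)-f(u)}{t}\qquad\text{for all }v\in X. \tag{3}$$

### The integration theorem

Rockafellar [11] identified the maximal cyclically monotone operators with the subdifferentials of proper lower semicontinuous convex functions. Daniilidis and Georgiev [5, Theorem 14] obtained the following counterparts for an operator $T:X\rightrightarrows X^*$ with nonempty values on $U$. The cyclicity notions are recalled in Section 2.2.

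**(H)** $T$ is maximal cyclically hypomonotone on $U$ exactly when it agrees on $U$ with the Clarke subdifferential of a locally Lipschitz d-weakly convex function.

**(S)** $T$ is maximal cyclically submonotone on $U$ exactly when it agrees on $U$ with the Clarke subdifferential of a locally Lipschitz d-approximately convex function.

On each component of $U$, the operator determines the function up to a constant.

A finite-dimensional form of (S) is due to Janin [9]. The only proof of the full theorem known to us is spread over several papers. In [5], statement (S) is assembled from Theorems A, B and C of Daniilidis, Georgiev and Penot [6] and from a characterization in [4]. Statement (H) is then deduced by extending $T$ to a maximal cyclically submonotone operator and using results on minimal w\*-cusco mappings. Georgiev's local boundedness and regularity theorems [8] and Lebourg's mean value theorem [10] also enter.

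The proof below assumes none of these results and treats (H) and (S) together. It rests on two observations.

- Take any selection of $T$ and form its Riemann sums along a polygonal path, leaving out the vertices. These sums change sign when the path is reversed, so cyclicity forces them to tend to zero on closed paths. Their *upper limit* therefore depends only on the endpoints, and defines a function $f$. No question of measurability or integrability has to be settled first.
- This $f$ satisfies an approximate subgradient inequality with respect to $T$. The inequality determines $f$ up to a constant and passes to every smaller operator. Maximality follows at once, without cusco mappings or an extension theorem.

Several ingredients come from earlier work. Recovering a function from line integrals is classical. It was carried out for monotone multivalued operators by Romano, Rosati, Marotti de Sciarra and Bisegna [13] (see also [1]), for cusco mappings by Borwein, Moors and Shao [3], and for conservative fields in $\mathbb R^n$ by Bolte and Pauwels [2]. Path reversal and a formula like (8) below both appear in [2]. Testing cyclicity on partitions of the path itself is Janin's idea [9]. For $T=\partial f$, the subgradient inequality is that of [5, Lemma 9], and the short arguments for Propositions 5 and 8(iii), as well as the covering in 8(iv), are adapted from [5]. Our contribution is the construction in Proposition 9 and the reduction of the whole theorem to that inequality.

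Section 2 contains the definitions and the consequences of the subgradient inequality. Section 3 constructs $f$ and proves the theorem. We do not address the question, raised in [5], of removing the assumption $U\subset\operatorname{dom}(T)$.

## 2 Cyclic operators and their potentials

From now on, *all operators are restricted to $U$ and have nonempty values there*. Inclusions between operators refer to their graphs. Every statement is to be read in either of two cases, fixed once and for all, according to the following table.

| | case (H) | case (S) |
|---|---|---|
| exponent $p$ | $2$ | $1$ |
| quantifier $(\mathsf Q c)$ | for some $c>0$ | for every $c>0$ |
| *d-convex* | d-weakly convex | d-approximately convex |
| *d-monotone* | d-hypomonotone | d-submonotone |
| *cyclic* | cyclically hypomonotone | cyclically submonotone |

In both cases, to prove an estimate quantified by $(\mathsf Qc)$ it is enough to obtain it with $2c$ in place of $c$.

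### 2.1 Directional inequalities

The set $V(x_0,e,\delta)$ is open in $X\times X$. If it contains $(x,y)$, then it contains $(x,z)$ and $(z,y)$ for every $z$ in the open segment $]x,y[$.

**Definition 1** *Let $A$ and $B$ be real expressions depending on $x,y\in U$ and possibly on further parameters. We write $A\preceq B$ if, for all $x_0\in U$ and $e\in S_X$, $(\mathsf Qc)$ there is $\delta>0$ such that*

$$A\le B+c\|y-x\|^p$$

*for all $(x,y)\in V(x_0,e,\delta)$ and all values of the parameters.*

At a given $x_0$, the same $c$ and $\delta$ can be used for finitely many directions: take the smallest $\delta$ and, in case (H), the largest $c$.

**Definition 2** *An operator $T$ is* d-monotone *if*

$$\langle x^*,y-x\rangle\preceq\langle y^*,y-x\rangle\qquad(x^*\in T(x),\ y^*\in T(y)). \tag{4}$$

The next fact is due to Georgiev [8]. We prove it by the uniform boundedness argument familiar for monotone operators (cf. [7]).

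**Proposition 3** *A d-monotone operator is locally bounded on $U$.*

**Proof** Suppose that $x_k\to x_0\in U$, $x_k^*\in T(x_k)$ and $\|x_k^*\|\to\infty$. Put $\lambda_k=1+\|x_k^*\|\,\|x_k-x_0\|$.

Given $e\in S_X$, take $c,\delta$ from (4), set $y=x_0+\frac\delta2e$ and choose $y^*\in T(y)$. For large $k$ we have $(x_k,y)\in V(x_0,e,\delta)$, and so

$$\langle x_k^*,y-x_k\rangle\le\langle y^*,y-x_k\rangle+c\|y-x_k\|^p\le C,$$

where $C\ge1$ does not depend on $k$. Hence

$$\tfrac\delta2\langle x_k^*,e\rangle\le C+\langle x_k^*,x_k-x_0\rangle\le C\lambda_k .$$

As $e$ is arbitrary, the functionals $x_k^*/\lambda_k$ are pointwise bounded. By the uniform boundedness principle, there is $M$ with

$$\|x_k^*\|\le M+M\|x_k^*\|\,\|x_k-x_0\|\qquad\text{for all }k.$$

This gives $\|x_k^*\|\le2M$ for large $k$, a contradiction. $\square$

### 2.2 Paths and cyclicity

A *path* $P$ is a sequence $w_1,\dots,w_m$ ($m\ge2$) with $w_{h+1}\ne w_h$, whose edges $[w_h,w_{h+1}]$ lie in $U$. It is *closed* if $w_m=w_1$. We write $|P|$ for the union of its edges and $e_h=(w_{h+1}-w_h)/\|w_{h+1}-w_h\|$ for their directions. The following notions are those of [5, Definitions 4 and 5].

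**Definition 4** *A $\delta$-*subdivision *of a closed path $P$ is a sequence $x_1,\dots,x_N$ in $U$, with $x_N=x_1$, such that*

(i) *$\operatorname{dist}(x_i,|P|)<\delta$ and $0<\|x_{i+1}-x_i\|<\delta$ for $1\le i<N$;*

(ii) *for some indices $1=k_1<\dots<k_m=N$,*

$$\Big\|\frac{x_{i+1}-x_i}{\|x_{i+1}-x_i\|}-e_h\Big\|<\delta\qquad\text{whenever }k_h\le i<k_{h+1}.$$

*An operator $T$ is* cyclic *if, for every closed path $P$, $(\mathsf Qc)$ there is $\delta>0$ such that*

$$\sum_{i=1}^{N-1}\langle x_i^*,x_{i+1}-x_i\rangle\le c\sum_{i=1}^{N-1}\|x_{i+1}-x_i\|^p \tag{5}$$

*for all $\delta$-subdivisions of $P$ and all $x_i^*\in T(x_i)$. It is* maximal cyclic *if, in addition, no other cyclic operator on $U$ contains it.*

**Proposition 5** *A cyclic operator is d-monotone.*

**Proof** Given $x_0$ and $e$, choose $r>0$ with $[x_0,x_0+re]\subset U$, and take $c,\delta$ for the closed path $x_0,\ x_0+re,\ x_0$. If $(x,y)\in V(x_0,e,\delta/2)$, then $x,y,x$ is a $\delta$-subdivision of this path. So (5) gives $\langle x^*-y^*,y-x\rangle\le2c\|y-x\|^p$ for all $x^*\in T(x)$ and $y^*\in T(y)$. $\square$

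### 2.3 Potentials

**Definition 6** *A* potential *of $T$ is a locally Lipschitz function $f:U\to\mathbb R$ such that*

$$\langle x^*,y-x\rangle\preceq f(y)-f(x)\qquad(x^*\in T(x)). \tag{6}$$

**Lemma 7** *A locally Lipschitz d-convex function $f$ is a potential of $\partial f$.*

**Proof** Suppose that (2) holds on $V=V(x_0,e,\delta)$. Let $(x,y)\in V$ and $v=y-x$. Since $V$ is open, $(u,u+v)\in V$ for all $u$ near $x$, and (2) gives

$$\frac{f(u+tv)-f(u)}t\le f(u+v)-f(u)+c\|v\|^p\qquad(0<t<1).$$

Letting $u\to x$ and $t\downarrow0$, we get $f^\circ(x;v)\le f(y)-f(x)+c\|v\|^p$. By (3), this yields (6) for $\partial f$. $\square$

**Proposition 8** *Let $f$ be a potential of $T$. Then*

(i) *$T\subset\partial f$;*

(ii) *any other potential of $T$ differs from $f$ by a locally constant function;*

(iii) *$f$ is d-convex;*

(iv) *$T$ is cyclic.*

**Proof** (i) Apply (6) to the pairs $(x,x+te)$, which lie in $V(x,e,\delta)$ for $0<t<\delta$, and divide by $t$. The error term $ct^{p-1}$ tends to $0$ with $t$ in case (H), and is arbitrarily small in case (S). By positive homogeneity,

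$$\langle x^*,v\rangle\le\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t\le f^\circ(x;v)\qquad(x^*\in T(x),\ v\in X). \tag{7}$$

(ii) Fix any selection $\sigma$ of $T$. Let $[x,y]\subset U$ and $v=y-x$. The function $\varphi(t)=f(x+tv)$ is Lipschitz on $[0,1]$. Wherever it is differentiable in $(0,1)$, the first inequality of (7), applied at $x+tv$ to $v$ and $-v$, gives $\varphi'(t)=\langle\sigma(x+tv),v\rangle$. Therefore

$$f(y)-f(x)=\int_0^1\langle\sigma(x+tv),v\rangle\,dt. \tag{8}$$

The right-hand side does not involve $f$. So the difference of two potentials is constant on every ball in $U$.

(iii) Given $x_0$ and $e$, take $c,\delta$ from (6) for both $e$ and $-e$. Let $(x,y)\in V(x_0,e,\delta)$ and $0<t<1$. Put $v=y-x$ and $z=x+tv$, and choose $z^*\in T(z)$. Applying (6) to $(z,x)$ and to $(z,y)$, and using $s^p\le s$ on $[0,1]$, we obtain

$$\begin{aligned}-t\langle z^*,v\rangle&\le f(x)-f(z)+ct\|v\|^p,\\ (1-t)\langle z^*,v\rangle&\le f(y)-f(z)+c(1-t)\|v\|^p.\end{aligned}$$

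Adding these with weights $1-t$ and $t$ gives (2) with $2c$ in place of $c$.

(iv) Let $P$ be a closed path. For each $u\in|P|$, choose $c_u,\delta_u$ such that the estimate in (6) holds with constant $c_u$ on $V(u,e_h,3\delta_u)$ for every $h$. In case (S), take all $c_u$ equal to the prescribed $c$. Finitely many of the balls $B(u,\delta_u)$ cover the compact set $|P|$. Let $\delta$ be the least of their radii and $c$ the largest of their constants.

Each pair $(x_i,x_{i+1})$ in a $\delta$-subdivision of $P$ lies in one of the corresponding sets $V(u,e_h,3\delta_u)$. Hence, for $x_i^*\in T(x_i)$,

$$\langle x_i^*,x_{i+1}-x_i\rangle\le f(x_{i+1})-f(x_i)+c\|x_{i+1}-x_i\|^p.$$

Summing over $i$ gives (5), because $x_N=x_1$. $\square$

## 3 Integration by Riemann sums

It remains to prove the converse of Proposition 8(iv).

**Proposition 9** *Every cyclic operator $T$ with nonempty values on $U$ has a potential.*

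**Proof** Being a potential is a local property, so we may assume that $U$ is connected. Any two points of $U$ are then joined by a path. By Propositions 5 and 3, $T$ is d-monotone and locally bounded.

Fix any selection $\sigma$ of $T$. For a segment $[x,y]\subset U$, a path $P=(w_1,\dots,w_m)$ and $n\ge2$, set

$$R_n(x,y)=\frac1n\sum_{k=1}^{n-1}\Big\langle\sigma\Big(x+\frac kn(y-x)\Big),\,y-x\Big\rangle,\qquad R_n(P)=\sum_{h=1}^{m-1}R_n(w_h,w_{h+1}).$$

The substitution $k\mapsto n-k$ shows that $R_n(y,x)=-R_n(x,y)$. Thus $R_n(P)$ changes sign when $P$ is reversed. It is additive under concatenation of paths, and it is bounded in $n$ because $\sigma$ is bounded on the compact set $|P|$.

*Step 1. Closed paths.* Let $P$ be closed, and take $c,\delta$ from Definition 4. For large $n$, cutting each edge into $n$ equal parts produces a $\delta$-subdivision. With $x_i^*=\sigma(x_i)$, inequality (5) reads

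$$R_n(P)+\frac1n\sum_{h=1}^{m-1}\langle\sigma(w_h),w_{h+1}-w_h\rangle\le c\,n^{1-p}\sum_{h=1}^{m-1}\|w_{h+1}-w_h\|^p.$$

In case (H) we have $n^{1-p}\to0$, and in case (S) the constant $c$ is arbitrarily small. Either way $\limsup_nR_n(P)\le0$. The same holds for the reversed path, so

$$\lim_{n\to\infty}R_n(P)=0\qquad\text{for every closed path }P. \tag{9}$$

*Step 2. The function.* Fix $a\in U$ and define

$$f(x):=\limsup_{n\to\infty}R_n(P),\qquad P\text{ any path from }a\text{ to }x. \tag{10}$$

This number is finite. It does not depend on $P$: if $P'$ is another such path, then (9), applied to $P$ followed by the reverse of $P'$, gives $R_n(P)-R_n(P')\to0$. Appending an edge $[x,y]\subset U$ to $P$, we find

$$f(y)-f(x)\ge\liminf_{n\to\infty}R_n(x,y). \tag{11}$$

On a ball in $U$ where $\|\sigma\|\le M$, this gives $f(y)-f(x)\ge-M\|y-x\|$. Exchanging $x$ and $y$ shows that $f$ is Lipschitz on that ball.

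*Step 3. The subgradient inequality.* Given $x_0$ and $e$, take $c,\delta$ from (4). Let $(x,y)\in V(x_0,e,\delta)$ and $x^*\in T(x)$. For $z=x+t(y-x)$ with $0<t<1$, apply (4) to $(x,z)$ and divide by $t$. Since $t^{p-1}\le1$,

$$\langle z^*,y-x\rangle\ge\langle x^*,y-x\rangle-c\|y-x\|^p\qquad(z^*\in T(z)). \tag{12}$$

This bound applies to each of the $n-1$ terms of the sum defining $R_n(x,y)$. So (11) yields

$$f(y)-f(x)\ge\langle x^*,y-x\rangle-c\|y-x\|^p,$$

which is (6). $\square$

We can now prove the theorem of Daniilidis and Georgiev.

**Theorem 10** *Let $U$ be a nonempty open subset of a Banach space $X$, and let $T:X\rightrightarrows X^*$ satisfy $U\subset\operatorname{dom}(T)$.*

(H) *$T$ is maximal cyclically hypomonotone on $U$ if and only if there is a locally Lipschitz d-weakly convex $f:U\to\mathbb R$ with $T=\partial f$ on $U$.*

(S) *$T$ is maximal cyclically submonotone on $U$ if and only if there is a locally Lipschitz d-approximately convex $f:U\to\mathbb R$ with $T=\partial f$ on $U$.*

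*In either case, two such functions differ by a constant on each connected component of $U$.*

**Proof** Let $T$ be maximal cyclic. By Proposition 9 it has a potential $f$. By Proposition 8(i) and (iii), $T\subset\partial f$ and $f$ is d-convex. By Lemma 7 and Proposition 8(iv), $\partial f$ is cyclic. Maximality gives $T=\partial f$.

Conversely, let $T=\partial f$ with $f$ locally Lipschitz and d-convex. By Lemma 7, $f$ is a potential of $T$, so $T$ is cyclic by Proposition 8(iv). Let $T'\supset T$ be cyclic, and let $g$ be a potential of $T'$, given by Proposition 9. Then $g$ is also a potential of $T$, so $g-f$ is locally constant by Proposition 8(ii). Proposition 8(i) now gives

$$T'\subset\partial g=\partial f=T.$$

Thus $T$ is maximal cyclic.

Finally, any two functions as in the statement are potentials of $T$ by Lemma 7, and uniqueness follows from Proposition 8(ii). $\square$

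**Remark 1** Cyclicity entered Proposition 9 only through d-monotonicity and (9). In view of Proposition 8(iv), a d-monotone operator with nonempty values on $U$ is therefore cyclic as soon as *one* of its selections satisfies (9).

**Remark 2** The characterizations in [5, Theorems 11 and 12] also follow. They state that, for a locally Lipschitz $f:U\to\mathbb R$, d-convexity of $f$ is equivalent to each of d-monotonicity, cyclicity and maximal cyclicity of $\partial f$. As $\partial f$ has nonempty values, Theorem 10 and Proposition 5 leave only one implication to check: that $f$ is d-convex when $\partial f$ is d-monotone.

For this implication we use Lebourg's theorem [10]: if $[x,y]\subset U$ and $x\ne y$, then $f(y)-f(x)=\langle z^*,y-x\rangle$ for some $z\in\,]x,y[$ and $z^*\in\partial f(z)$. Inequality (12), which requires only d-monotonicity, then shows that $f$ is a potential of $\partial f$, and Proposition 8(iii) applies.
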